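# The Price of Norm Regularization in Collaborative Permutation Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative permutation learning recovers the rankings of $n$ users over $m$ items from pairwise comparisons. It models the rankings by a score matrix of rank $r$, and fits them by minimizing a hinge loss with a trace-norm or max-norm penalty. We determine what this relaxation costs in the worst case. For each fixed $r\ge3$, the norm needed to reach average hinge loss $\epsilon$ is $\Theta(\epsilon^{-(r-1)})$ as $\epsilon\to0$, for both the max-norm and the normalized trace-norm. For $r=2$ it is $\Theta(\epsilon^{-1}\log(1/\epsilon))$.

The cost also appears in the ranking error. Fix $r\ge25$ and draw $k(n+m)$ uniformly random, noise-free comparisons, with $k$ large and $n,m$ of suitable polynomial size in $k$. For every regularization parameter there is an instance of rank at most $r$ on which, with high probability, every minimizer gets at least a fraction $k^{-8/r}$ of the pairs wrong. A rank-constrained learner has error $O(r\log k/k)$.

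**Keywords:** Collaborative Ranking; Matrix Factorization; Lower Bounds

## 1. INTRODUCTION

A survey can ask each respondent only a few questions, far too few to sort a long list of options. It can still recover individual rankings if they are related, for instance if they all come from a low-rank score matrix. Rank constraints are hard to optimize over, so Wang, Srebro and Evans [19] proposed a method for collaborative permutation learning (CPL) that regularizes a matrix norm instead.

For rank-$r$ scores with bounded entries, they show that $O(r(n+m)/\epsilon^2)$ random comparisons bring the ranking error within $\epsilon$ of the hinge loss of those scores. But when many scores lie in $[-1,1]$, a constant fraction of the pairs are within $1/2$ of each other, so this hinge loss is not small. To obtain recovery, the scores must be rescaled or replaced by others. If they are evenly spread, dividing by $\epsilon$ works and gives max-norm at most $\sqrt r/\epsilon$. One might hope that every low-rank collection of rankings has a representation of comparable norm.

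This raises two questions: (1) how large a norm do rank-$r$ rankings require, and (2) does the regularized estimator itself suffer when that norm is large?

Theorem 3 answers the first. For $r\ge3$ and $\epsilon\le c/r$, the worst-case norm lies between
$$(c/(r\epsilon))^{r-1}\quad\text{and}\quad(C/\epsilon)^{r-1}.$$
The exponent is therefore exact, and the norm is exponential in $r$ already at accuracy of order $1/r$.

Theorem 5 answers the second for fixed $r\ge25$, uniform sampling, and a regularization parameter chosen in advance. In the worst case the estimator needs at least $\epsilon^{-r/8}(n+m)$ comparisons to reach a small error $\epsilon$. This holds for both norms and for all parameter values, including those at which it interpolates the data.

Section 4 constructs the hard instances. Section 5 determines the norm, and Section 6 analyzes the estimator.

**Notation.** For an $n\times m$ matrix, $\|X\|_{\rm tr}$ and $\|X\|_{\rm op}$ are the trace-norm $\|X\|_\Sigma$ and the spectral norm, each divided by $\sqrt{nm}$. The max-norm $\|X\|_{\max}$ is the least $A$ such that $X=UV^T$ with all rows of $U$ and $V$ of squared length at most $A$. We write $t_\pm=\max(\pm t,0)$. The letters $c,C$ denote positive absolute constants, while $c_r,C_r$ may depend on $r$.

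## 2. RELATED WORK

**Collaborative ranking.** The model of [19] extends that of Jamieson and Nowak [6] by learning the item features. Park et al. [14] give nearly matching bounds on excess risk relative to a trace-norm ball. Other analyses use Bradley–Terry type models with bounded or well-conditioned scores [9, 11, 13]. These results take the scale of the scores as given. We assume only the rank and ask how large the ball must be.

**Dimension and margin.** Sign matrices of low sign-rank can have poor margin [2, 4, 15]. Those lower bounds require a margin on every entry, whereas we allow a small average loss under the uniform distribution. The closest earlier work is that of Kamath, Montasser and Srebro [7]. They introduce approximate margin complexity, and use Haussler's packing theorem to bound it by $(C/\epsilon)^{d}$ for classes of VC dimension $d$ under a fixed distribution. We obtain matching exponents for rankings.

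Our upper bound combines the same packing theorem with chaining, as in geometric discrepancy [12]. Our lower bound uses dual witnesses, as in [10]. The idea of forcing geometric growth through successive blocks comes from Beigel's ODD-MAX-BIT argument [1]. For rankings, additional blocks cost no additional rank.

**Convex surrogates for ranking.** Pairwise convex losses can be inconsistent when preferences conflict [3]. All comparisons here are consistent, and the failure is caused by the regularizer.

## 3. BACKGROUND: NORM REGULARIZED CPL

A *profile* is a list of $n$ permutations of $m$ items. It has *rank at most $r$* if it is obtained by sorting the rows of a matrix of rank at most $r$ with no ties within a row.

For a triple $(i,a,b)$ with $a\ne b$, the *margin* $z=z_X$ is $X_{ia}-X_{ib}$ if user $i$ prefers $a$, and $X_{ib}-X_{ia}$ otherwise. We draw $i,a,b$ independently and uniformly, with the convention that triples with $a=b$ contribute zero. The ranking error and hinge loss are
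$$L(X)=\Pr(z\le0),\qquad H(X)=\mathbb E(1-z)_+ .$$
A sample $\mathcal S$ consists of independent uniform triples with $a\neq b$, correctly labeled. Let $\hat H$ be $1-1/m$ times its average hinge loss. These are the losses of [19] multiplied by $1-1/m$.

With $\|\cdot\|$ denoting either $\|\cdot\|_{\rm tr}$ or $\|\cdot\|_{\max}$, the estimator of [19] is
$$\hat X\in\arg\min_X\ \|X\|+\lambda\hat H(X).\tag{1}$$
We define $A_r(\epsilon)$ as the supremum, over profiles of rank at most $r$ and of any size, of $\min\{\|X\|:H(X)\le\epsilon\}$.

We use the standard inequalities
$$(\mathbb EX_{ia}^2)^{1/2}\le\|X\|_{\rm tr}\le\|X\|_{\max},\qquad \mathbb E[W_{ia}X_{ia}]\le\|W\|_{\rm op}\|X\|_{\rm tr}.\tag{2}$$
Neither norm increases when rows or columns are multiplied by numbers in $[0,1]$.

For comparison, rank-$r$ profiles have VC dimension $O(r(n+m))$, by the sign-pattern count used in [16]. So with high probability, every rank-$r$ profile consistent with $k(n+m)$ random comparisons has error $O(r\log k/k)$.

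## 4. LAYERED PROFILES

In our instances all users agree on how much each item matters, and they disagree on whether they like it. Items of equal importance form a layer. A good score matrix must then either grow geometrically from layer to layer, or be nearly two-valued on a layer. Both alternatives will be expensive.

### 4.1 Likes and dislikes

Let $M$ have no zero entries and put $S=\operatorname{sgn}M$. A matrix $W$ of the same size is a *$(\Gamma,B,\sigma)$-witness* if $|W_{ia}|\le B$, $\|W\|_{\rm op}\le\sigma$, and there is $\theta\le1-1/\Gamma$ such that every row $i$ satisfies
$$\mathbb E_a(W_{ia}S_{ia})_+=1,\qquad \mathbb E_a(W_{ia}S_{ia})_-=\theta .$$

**LEMMA 1.** *Let $r\ge2$ and $B\ge5r$, and let $\Gamma$ be the power of two in $[2\sqrt r,4\sqrt r)$. Some matrix $M$ of rank at most $r$ has a $(\Gamma,B,\sigma)$-witness with*
$$\sigma=\frac5{\ln(B/3)}\quad(r=2),\qquad \sigma=2\sqrt{3r}\,\Big(\frac{3\pi r}B\Big)^{(r-2)/2}\quad(r\ge3).$$
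*The entries of each row of $M$ have distinct nonzero absolute values. Its dimensions are powers of two, polynomial in $B$ for fixed $r$.*

**Proof.** Put $h=3r/(2B)\le0.3$. We first choose an odd function $\psi$, supported on $h/2\le|s|\le r$, with $|\psi|\le1/h$ and $\int_0^\infty\psi_+=1$. Set $\theta=\int_0^\infty\psi_-$ and $\hat\psi(\xi)=\int\psi(s)e^{-\mathrm i\xi s}ds$.

For $r=2$, take $\psi(s)=1/(s\ln(1/h))$ on $h\le|s|\le1$. Then $\theta=0$. The sine integral lies in $[0,2]$ on the positive axis, so $|\hat\psi|\le4/\ln(1/h)$.

For $r\ge3$ and $j=0,\dots,r$, let $\psi$ equal $(-1)^j\binom{2r+1}{r-j}/(\alpha h)$ on the interval of length $h$ centered at $(2j+1)h$. Here $\alpha$ is the sum of these binomial coefficients over even $j$. Their total is $4^r$ and their alternating sum is $\binom{2r}r$. Hence $4^r/2\le\alpha\le4^r$ and
$$1-\theta=\tbinom{2r}r/\alpha\ge1/(2\sqrt r)\ge1/\Gamma .$$
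The identity $(2\sin t)^{2r+1}=2\sum_j(-1)^j\binom{2r+1}{r-j}\sin((2j+1)t)$ gives
$$|\hat\psi(\xi)|\le4|\sin h\xi|^{2r+1}\le4|h\xi|^{(r-2)/2}.$$

Now take users $(y,y_0)\in[0,1]^{r-2}\times[0,1]$ and items $(x,x_0)\in[0,1]^{r-2}\times[-r,2r]$, both uniformly distributed. Put
$$F=\langle x,y\rangle+y_0-x_0 .$$
This kernel has rank at most $r$. As $x_0$ varies, $F$ covers $[-r,r]$. Thus the kernel $(3r/2)\psi(F)$ satisfies the two row conditions with respect to $\operatorname{sgn}F$, and it is bounded by $B$.

To bound its operator norm, extend $x_0,y_0$ to the real line and take the Fourier transform in this coordinate. At frequency $\xi$, the kernel $\psi(F)$ acts as $\hat\psi(\xi)e^{\mathrm i\xi\langle x,y\rangle}$. By Plancherel's theorem, $e^{\mathrm i\xi\langle x,y\rangle}$ has operator norm at most $(2\pi/|\xi|)^{(r-2)/2}$. Passing from Lebesgue measure to the uniform distributions divides the norm by $\sqrt{3r}$. The norm of $(3r/2)\psi(F)$ is therefore at most
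$$\tfrac12\sqrt{3r}\ \sup_\xi|\hat\psi(\xi)|\,(2\pi/|\xi|)^{(r-2)/2}\le\sigma .$$

Finally, split every coordinate into $2^t$ equal intervals, with $t$ just large enough that $F$ varies by less than $h/2$ on each product of a user cell and an item cell. Let $M$ hold the values of $F$ at generic representatives of the cells. Let $W$ hold the cell averages of $(3r/2)\psi(F)$.

On a product of cells where $\psi(F)$ is not identically zero, neither $F$ nor $\psi(F)$ takes both signs. So averaging preserves the row conditions. It increases neither the entrywise bound nor the operator norm. ∎

### 4.2 Growth across layers

Replace $M,W$ by $[M,-M]$ and $[W,-W]$. The witness parameters are unchanged, and each row of $W$ now sums to zero. For large $\Lambda$, the *layered profile* with $K$ layers is induced by
$$[\Lambda M,\ \Lambda^2M,\ \dots,\ \Lambda^KM],$$
which has rank at most $r$. We repeat $S$ and $W$ in every layer, and we may duplicate all users equally often.

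User $i$ *likes* $a$ if $S_{ia}=1$. From best to worst, each user lists the liked items of layers $K,\dots,1$ and then the disliked items of layers $1,\dots,K$. Each user likes exactly half of each layer.

A *block* is a set of consecutive layers, and its *mass* is its fraction of the items. We write $I<I'$ if $I$ consists of lower layers than $I'$.

For use in Section 6, we allow some users and items to be *discarded*. The others are *kept*. Given $X$, let $\mu^+_i(I)$ and $\mu_i^-(I)$ be the means of $X_{ia}$ over the kept liked and kept disliked items of $I$. Define the *gap*
$$g_i(I)=\mu_i^+(I)-\mu_i^-(I),\qquad g(I)=\mathbb E_i[\mathbf 1_{i\text{ kept}}\ g_i(I)].$$

**LEMMA 2.** *Let $I^-<I<I^+$ be blocks of mass at least $w$, with at most a fraction $1/(4\Gamma B)$ of each discarded. Let $D$ be the contribution to $\mathbb Ez_-$ of triples with a kept user and two kept items from these blocks. With $\rho=1-1/(2\Gamma)$,*
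$$g(I^-)\le\rho\,g(I^+)+\frac{6\sigma\|X\|_{\rm tr}}{\sqrt w}+\frac{96BD}{w^2},\qquad |g(I^+)|\le\frac{4\|X\|_{\rm tr}}{\sqrt w}.$$

**Proof.** Fix a kept user $i$. The kept items form six classes, by block and sign, each of mass at least $w/4$. Each class mean therefore has square at most $(4/w)\mathbb E_aX_{ia}^2$. Together with (2), this proves the second inequality.

Let $D_i$ be the value of $D$ conditional on user $i$, and put $v=16D_i/w^2$. The mean of $z_-$ between any two classes is at most $v$. Hence each gap is at least $-v$, and $g_i(I)\le g_i(I^+)+2v$. It follows that $|g_i(I)|\le g_i(I^+)+4v$.

For $a\in I$, let $x_a=X_{ia}$ if $a$ is kept. Otherwise let $x_a=\mu_i^\pm(I)$, according to the sign $S_{ia}$. By Jensen's inequality there are $e_a\ge0$, of mean at most $2v$, such that
$$\begin{aligned}\mu_i^+(I^-)-e_a&\le x_a\le\mu_i^+(I^+)+e_a&&\text{for liked }a,\\ \mu_i^-(I^+)-e_a&\le x_a\le\mu_i^-(I^-)+e_a&&\text{for disliked }a.\end{aligned}$$
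Because the columns were doubled, each of $(W_{ia}S_{ia})_\pm$ puts half its weight on liked items. Therefore
$$\mathbb E_{a\in I}[W_{ia}x_a]\ge\tfrac12\big(g_i(I^-)-\theta g_i(I^+)\big)-2Bv .$$

The left side is unchanged if we subtract $o_i=(\mu_i^+(I)+\mu_i^-(I))/2$ from every $x_a$. After this subtraction, discarded items contribute at most $|g_i(I)|/(8\Gamma)$. Let $Z$ be the $n\times|I|$ matrix equal to $X_{ia}-o_i$ on kept rows and columns, and zero elsewhere. Using $\theta+1/(4\Gamma)\le\rho$ and $g_i(I^+)\ge-v$, we obtain
$$g_i(I^-)\le\rho g_i(I^+)+2\,\mathbb E_{a\in I}[W_{ia}Z_{ia}]+(4B+2)v .$$

The part of $Z$ coming from $X$ has normalized trace-norm at most $\|X\|_{\rm tr}/\sqrt w$. The rank-one part coming from the $o_i$ has at most twice this bound. Averaging over users and applying (2) completes the proof. ∎

## 5. THE NORM NEEDED FOR APPROXIMATE RECOVERY

**THEOREM 3.** *For either norm and $0<\epsilon\le c/r$,*
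$$A_2(\epsilon)=\Theta\Big(\frac{\log(1/\epsilon)}\epsilon\Big),\qquad \Big(\frac c{r\epsilon}\Big)^{r-1}\le A_r(\epsilon)\le\Big(\frac C\epsilon\Big)^{r-1}\quad(r\ge3).$$
*For fixed $r$, the lower bounds hold on layered profiles whose dimensions $n,m$ can be any powers of two exceeding a polynomial in $1/\epsilon$.*

By (2), it suffices to prove the lower bounds for the trace-norm and the upper bounds for the max-norm.

### 5.1 Lower bound

Nothing is discarded in this argument. Let $Q$ be the power of two in $(1/(16\epsilon),1/(8\epsilon)]$. Split the lower half of the layers into equal blocks $I_1<\dots<I_Q$. Above them, place blocks $G_0<\dots<G_{2J}$ of masses
$$w_j=\frac{\varphi^j}{16\Gamma},\qquad\text{where }\varphi=1-\frac1{8\Gamma}.$$
These masses sum to less than $1/2$, and $w_0\ge1/(2Q)$. Take the least $J\ge0$ with $\varphi^{3J}\le\sigma$. The blocks exist whenever $K$ is a multiple of $2Q$ and of $16\Gamma(8\Gamma)^{2J}$.

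Suppose $H(X)\le\epsilon$. Consider blocks $I<I'$ of masses $w,w'$, and triples with one item in each. Those with equal signs have probability $ww'$ and mean margin $(g(I')-g(I))/2$. Those with opposite signs have the same probability and mean margin $(g(I')+g(I))/2$. A mean margin is at least one minus the corresponding mean hinge loss.

Sum this inequality over the equal-sign triples of $(I_1,I_2),\dots,(I_Q,G_0)$ and the opposite-sign triples of $(I_1,G_0)$. These sets of triples are disjoint and the gaps telescope, so
$$g(G_0)\ge Q+1-4Q^2\epsilon\ge\frac1{32\epsilon}.\tag{3}$$

Next apply Lemma 2 to $G_{2j}<G_{2j+1}<G_{2j+2}$, multiply by $\rho^j$, and sum over $0\le j<J$. Since $\rho\le\varphi^4$,
$$\frac{\rho^j}{w_{2j+2}^2}\le C\Gamma^2,\qquad\sum_j\frac{\rho^j}{\sqrt{w_{2j+2}}}\le C\Gamma^{3/2},\qquad\frac{\rho^J}{\sqrt{w_{2J}}}\le4\sqrt\Gamma\,\sigma .$$
Each triple is counted at most twice, so the quantities $D$ sum to at most $2\epsilon$. Thus
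$$g(G_0)\le C\big(\Gamma^{3/2}\sigma\|X\|_{\rm tr}+\Gamma^2B\epsilon\big).\tag{4}$$

Choose $B=c_0/(\Gamma\epsilon)^2$ for a small absolute constant $c_0$. The condition $B\ge5r$ holds when $\epsilon\le c/r$. Then (3) and (4) give
$$\|X\|_{\rm tr}\ge\frac{c}{\Gamma^{3/2}\sigma\epsilon}.$$
Substituting $\sigma$ from Lemma 1 proves both lower bounds. For fixed $r$ we have $J=O(\log(1/\epsilon))$, which gives the claim about $n$ and $m$. ∎

### 5.2 Upper bound

Let $R_{ia}$ be the fraction of items that user $i$ ranks below $a$.

**LEMMA 4.** *For a profile of rank at most $r$ and $0<\delta\le1$, there is a matrix $Y$ with entries in $[0,1]$ such that $\mathbb E_a|Y_{ia}-R_{ia}|\le\delta$ for every $i$, and*
$$\|Y\|_{\max}\le C\log(2/\delta)\quad(r=2),\qquad\|Y\|_{\max}\le C^r\delta^{-(r-2)/2}\quad(r\ge3).$$
*Moreover, for every user, every $\epsilon>0$ and $s\in\{1,2\}$,*
$$\mathbb E_{a,b}(1-z_Y/\epsilon)_+^s\le C(\epsilon+\delta/\epsilon^s).\tag{5}$$

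**Proof.** Put $d=r-1$ and write the true scores as $\langle u_i,v_a\rangle$. After a rotation and a positive rescaling of each user, every $u_i$ has last coordinate $\pm1$. The sets
$$T_i=\{(a,b):\langle u_i,v_a-v_b\rangle>0\}$$
then form two families, each of VC dimension at most $d$ [20].

Haussler's theorem [5] says that, under any probability measure, a $t$-separated family of VC dimension $d$ has at most $e(d+1)(2e/t)^d$ members. For a distribution $q$ on items, the distance $\sum_aq_a|R_{ia}-R_{i'a}|$ is at most the $(q\times\text{uniform})$-measure of $T_i\triangle T_{i'}$. So for $t\le1$, every $t$-separated set of rows of $R$ has size at most $(60/t)^d$.

Take a maximal $\delta$-separated set for uniform $q$. Form $Y$ by replacing each row of $R$ with a nearest member of this set. We bound its norm using the identity [8]
$$\|Y\|_{\max}=\max_{p,q}\big\|\operatorname{diag}(p)^{1/2}\,Y\operatorname{diag}(q)^{1/2}\big\|_\Sigma ,$$
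where $p,q$ range over distributions on users and items.

Fix $p,q$. For $j\ge0$, round the rows of $Y$ to a maximal $2^{-j}$-separated subset of them in the $q$-distance, obtaining $Y_j$. This matrix has at most $n_j=(60\min(2^j,1/\delta))^d$ distinct rows. Put $Y_{-1}=0$.

The difference $Y_j-Y_{j-1}$ has rank at most $2n_j$. Its entries lie in $[-1,1]$, so its weighted squared Frobenius norm is at most $3\cdot2^{-j}$. The weighted trace-norm of $Y$ is therefore at most $\sum_j\sqrt{6n_j2^{-j}}$. Summing gives the stated bounds.

For (5), fix a user and put $e_a=|Y_{ia}-R_{ia}|\le1$. Then $z_Y\ge z_R-e_a-e_b$. For fixed $a$ and $t\ge0$,
$$\mathbb E_b(t-z_R)_+^s\le\frac2m\sum_{j\ge1}(t-j/m)_+^s\le t^{s+1}.$$
By convexity and symmetry in $a,b$, the left side of (5) is at most $\epsilon^{-s}\,\mathbb E_a(\epsilon+2e_a)^{s+1}$. This is at most $C(\epsilon+\delta/\epsilon^s)$. ∎

Taking $\delta=\epsilon^2$ gives $H(Y/\epsilon)\le C\epsilon$. Rescaling $\epsilon$ completes the proof of Theorem 3.

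**Remark.** The max-norm guarantee of [19] is a hinge loss plus a term of order $\sqrt{A^2(n+m)/|\mathcal S|}$. For fixed $r\ge3$ and large $n,m$, making both $H$ and this term at most $\epsilon$ takes $\Theta((n+m)/\epsilon^{2r})$ comparisons in the worst case.

**Remark.** The lower bound is not inherited from the sign matrix $S$. The matrix $M/\epsilon$ has max-norm at most $3r/\epsilon$ and fits $S$ with average hinge loss $O(\epsilon)$. The cost comes from ordering the items that a user likes.

## 6. SAMPLE COMPLEXITY OF REGULARIZED CPL

A large hinge loss need not mean a poor ranking. The true scores, scaled down, have tiny norm and no errors. We now show that the minimizers of (1) do rank poorly.

**THEOREM 5.** *Let $|\mathcal S|=k(n+m)$ with $k\ge1$.*

*(a) Fix $r\ge25$. For all sufficiently large $k$ there are $n,m\le k^{C_r}$ with the following property. For either norm and every $\lambda>0$, there is an $n\times m$ profile of rank at most $r$ on which, with probability at least $0.9$, every minimizer of (1) satisfies*
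$$L(\hat X)\ge k^{-8/r}.$$

*(b) Let $r\ge3$, and use the max-norm with $\lambda=\sqrt k$. On every profile of rank at most $r$, with probability at least $0.9$, every minimizer satisfies $L(\hat X)\le C_rk^{-1/(2r)}$.*

**Proof of (b).** Put $\epsilon=k^{-1/(2r)}$ and use $Y/\epsilon$ from Lemma 4 with $\delta=\epsilon^2$. By Markov's inequality, its objective value is at most $C_r\epsilon\sqrt k$ with probability at least $0.95$. In that event $\|\hat X\|_{\max}\le C_r\epsilon\sqrt k$ and $\hat H(\hat X)\le C_r\epsilon$.

By Theorem 1 of [19], with probability at least $0.95$ we have $L\le\hat H+C(A+1)/\sqrt k$ throughout the max-norm ball of radius $A$. Apply this with $A=C_r\epsilon\sqrt k$. ∎

The rest of this section proves (a). Let $m$ be a power of two of order $k^{C_r}$, with $C_r$ large, and let $n/m$ be the power of two in $[k,2k)$. Put
$$B=k^{1/(r-3)}.$$
Since $7/(r-3)<8/r$, it suffices to prove $L(\hat X)\ge c_rB^{-7}$.

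Asymptotic notation refers to $k\to\infty$ with $r$ fixed, and $\tilde O$ hides powers of $\log k$. Each claim about the sample below holds with probability $1-o(1)$, at a rate independent of $\lambda$. We split the range of $\lambda$ at a large constant $\lambda_0=\lambda_0(r)$ and at $B^2\sqrt k$.

### 6.1 Generalization bounds

For a set $P$ of $pn\ge m$ users, let $H_P$ and $\hat H_P$ be their contributions to $H$ and $\hat H$, divided by $p$. Over $pn\times m$ matrices $Z$, and for fixed $A\ge1$,
$$\sup_{\|Z\|_{\rm tr}\le A}|\hat H_P(Z)-H_P(Z)|=\tilde O(A/\sqrt k).\tag{6}$$
Indeed, symmetrization and contraction bound the expected supremum by
$$\frac C{\sqrt k}+\frac{CA\sqrt{pnm}}{p|\mathcal S|}\ \mathbb E\Big\|\sum_{(i,a,b)\in\mathcal S,\ i\in P}\pm\,\mathbf e_i\mathbf e_a^T\Big\|_{2\to2},$$
where the signs are independent and uniform. The matrix Bernstein inequality bounds the last expectation by $C\sqrt{p|\mathcal S|\log n/m}$. Markov's inequality then gives (6).

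The same proof applies to the mean margin. That quantity is linear in $X$, so its deviation is $\tilde O(\|X\|_{\rm tr}/\sqrt k)$ for all $X$ simultaneously.

We also use two published results.

* On any list of $|\mathcal S|$ entries, the max-norm ball of radius $A$ has Rademacher complexity at most $CA\sqrt{(n+m)/|\mathcal S|}$ [17].
* Let a function class have worst-case Rademacher complexity $\mathcal R$. Let the loss $\phi\ge0$ have a $\beta$-Lipschitz derivative and be at most $b$ on the range of the class. By [18, Theorem 1], with probability at least $1-\delta$, every $f$ in the class satisfies
$$\mathbb E\phi(f)\le2\hat{\mathbb E}\phi(f)+C\Big(\beta\mathcal R^2\log^3|\mathcal S|+\frac{b\log(1/\delta)}{|\mathcal S|}\Big).\tag{7}$$

### 6.2 Moderate regularization

We first show that a matrix with large hinge loss and few errors can be improved cheaply.

**LEMMA 6.** *Consider a profile of rank at most $r$, where $r\ge3$. Let $0<\epsilon\le1$ and $m\ge180/\epsilon$. There is a matrix $Y$ with $\|Y\|_{\max}\le C_r\epsilon^{-2(r-2)/3}$ such that, whenever $H(X)>\epsilon$ and $L(X)\le10^{-4}\epsilon^2$,*
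$$\min\{H(X/2),\,H(X+Y/2)\}\le H(X)-10^{-4}\epsilon^2 .$$

**Proof.** Take $Y$ from Lemma 4 with $\delta=(\epsilon/18)^{4/3}/100$, and write $\kappa=L(X)$. Partition the real line into half-open intervals of length $1/2$. Let $p_{ij}$ be the fraction of row $i$ of $X$ lying in interval $j$, and put
$$\eta=\mathbb E_i\sum_jp_{ij}^2,\qquad\zeta=\mathbb E_i\sum_jp_{ij}^3 .$$
The Cauchy–Schwarz inequality gives $\zeta\ge\eta^2$ and $\Pr(|z|<2)\le9\eta$.

Suppose $\eta<\epsilon/18$. Since $(1-z/2)_+\le\frac12(1-z)_++\frac12\mathbf 1_{z<2}$,
$$H(X/2)\le\tfrac12\big(H(X)+\kappa+9\eta\big)\le H(X)-\epsilon/8 .$$

Otherwise $\zeta\ge\epsilon^2/324$. Let $E$ be the event $z+z_Y/2<1$, and let $e_a=|Y_{ia}-R_{ia}|$. Convexity of the hinge gives
$$H(X)-H(X+Y/2)\ge\tfrac12\mathbb E[\mathbf 1_Ez_Y]\ge\tfrac12\mathbb E[\mathbf 1_E(z_R-e_a-e_b)].$$

The event $E$ contains every pair lying in a common interval. Among any $s$ items, $z_R$ sums to at least $(s^3-s)/(3m)$ over ordered pairs. Hence $\mathbb E[\mathbf 1_Ez_R]\ge(\zeta-m^{-2})/3$.

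On $E$, either $z\le0$ or $|z|<3/2$. For fixed $i,a$, the latter has probability at most $7\max_jp_{ij}$, and $\mathbb E_i\max_jp_{ij}\le\zeta^{1/3}$. Hence $\mathbb E[\mathbf 1_E(e_a+e_b)]\le2\kappa+14\delta\zeta^{1/3}$.

Finally, $m^{-2}\le\zeta/100$ and $\delta\le\zeta^{2/3}/100$. The decrease is therefore at least $\zeta/11-\kappa\ge10^{-4}\epsilon^2$. ∎

Now let $\lambda_0\le\lambda\le B^2\sqrt k$. We place the hard profile on a fraction $p$ of the users, small enough that the estimator will not overfit them.

Extending a $pn\times m$ matrix by zero rows multiplies its norm by $\gamma$, where $\gamma=1$ for the max-norm and $\gamma=\sqrt p$ for the trace-norm. Choose the largest $p\in\{1,1/4,1/16,\dots\}$ such that
$$\lambda':=\lambda p/\gamma\le\sqrt k/B .$$
If $p<1$, then $\lambda'>\sqrt k/(4B)$. In all cases we therefore have $\lambda'\ge\lambda_0$, $p\ge B^{-6}/16$ and $pn\ge m$. Also $\lambda p^2\ge\lambda'p^{3/2}\ge1$, because $B^{10}=o(\sqrt k)$.

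Put $\epsilon=c_r(\lambda')^{-1/(r-1)}$. By Theorem 3, we can give a set $P$ of $pn$ users a profile on which $\|Z\|_{\rm tr}\le4\lambda'$ implies $H_P(Z)>\epsilon$. All other users copy one member of $P$, so the rank remains at most $r$.

Consider the matrix that is zero on $P$ and equals $R/p$ on the other rows. It has rank at most one and norm at most $1/p$. Its hinge loss is at most $2p$, with each term at most $1$, so its empirical hinge loss is at most $3p$. Thus every minimizer satisfies
$$\|\hat X\|\le1/p+3\lambda p\le4\lambda p .$$
Its restriction $Z$ to $P$ has $\|Z\|\le4\lambda'$, so $H_P(Z)>\epsilon$.

Take $Y$ from Lemma 6 for the users in $P$. Replacing $Z$ by $Z/2$ does not increase $\|\hat X\|$. Replacing it by $Z+Y/2$ adds at most $\gamma\|Y\|_{\max}$. By optimality, neither change lowers $\hat H_P$ by more than
$$\|Y\|_{\max}/\lambda'\le C_r\epsilon^{(r+1)/3}\le10^{-5}\epsilon^2 ,$$
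where the last inequality holds once $\lambda_0$ is large.

All three matrices have norm at most $5\lambda'$. By (6), passing from $\hat H_P$ to $H_P$ costs $\tilde O(1/B)$. This is $o(\epsilon^2)$, because $\epsilon^2\ge c_rk^{-1/(r-1)}$. So the conclusion of Lemma 6 fails, and $Z$ must have ranking error above $10^{-4}\epsilon^2$. Hence
$$L(\hat X)\ge10^{-4}p\epsilon^2\ge c_rB^{-7}.$$

### 6.3 Strong and weak regularization

For both remaining ranges, use the $n\times m$ layered profile built from Lemma 1 with our value of $B$. Then $\sigma\sqrt k=O(B^{-1/2})$.

Let $w$ be a power of $1/2$ of order $\log^{-2}k$, and let $J=\lceil2\Gamma\ln(1/\sigma)\rceil$. Place blocks $G_0<\dots<G_{2J}$, each of mass $w$, in the top layers. Their total mass is $o(1)$. If at most a fraction $1/(4\Gamma B)$ of each block is discarded, iterating Lemma 2 gives
$$g(G_0)\le\tilde O(\sigma\|X\|_{\rm tr}+BD),\tag{8}$$
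where $D$ is now the contribution of all kept triples to $\mathbb Ez_-$.

Suppose some minimizer has $\kappa=L(\hat X)<B^{-5}$. We derive a contradiction in each range.

**The range $\lambda\le\lambda_0$.** Put $A=\|\hat X\|$, which is positive because $L(0)=1-1/m$. Compare $\hat X$ with the zero matrix and use $(1-z)_+\ge1-z$. This shows that the empirical mean margin is at least $A/\lambda_0$. By Section 6.1,
$$\mathbb Ez\ge A/(2\lambda_0).$$

Discard nothing. By Cauchy–Schwarz and (2), $D\le2A\sqrt\kappa$. So (8) gives $g(G_0)\le o(A)$.

Suppose $a,b$ lie in layers below $G_0$ and user $i$ prefers $a$. For liked $a'$ and disliked $b'$ in $G_0$, the user's order is $a',a,b,b'$. Hence
$$z(i,a,b)\le z(i,a',b')+z(i,a',a)_-+z(i,b,b')_- .$$
Averaging shows that these triples contribute at most $g(G_0)_++4D/w=o(A)$ to $\mathbb Ez$. The other triples have probability $o(1)$, so they contribute $o(A)$ by Cauchy–Schwarz. This contradicts the lower bound on $\mathbb Ez$.

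**The range $\lambda\ge B^2\sqrt k$.** We first interpolate the sample at low cost. Put $\epsilon=k^{-1/(6r)}$ and take $Y$ from Lemma 4 with $\delta=\epsilon^3$. Then $\|Y/\epsilon\|_{\max}=O(k^{1/4})$.

Weight each sampled comparison by the hinge loss of $Y/\epsilon$ on it, which is at most $2/\epsilon$. By (5) and Bernstein's inequality, the squared weights of every user sum to $O(\epsilon k)$.

View a user's comparisons as edges directed away from the preferred item. No user has three edges in one connected component, since the expected number of such configurations is $O(k^3n/m^2)=o(1)$. Let $N_{ia}$ be the largest total weight of a directed path starting at $a$ in the graph of user $i$, allowing the empty path.

Then $Y/\epsilon+N$ has zero empirical hinge loss. Every row of $N$ has squared length $O(\epsilon k)$, so $\|N\|_{\max}=O(\sqrt{\epsilon k})$. Comparing objective values, and then applying (6), gives
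$$\|\hat X\|=O(\sqrt{\epsilon k}),\qquad\hat H(\hat X)\le B^{-2},\qquad H(\hat X)=o(w^2).\tag{9}$$

Write $\hat X=UV^T$, where the rows of each factor have mean squared length at most $\sqrt k$. Discard the users and items whose squared length exceeds
$$A'=4\Gamma B\sqrt k/w .$$
At most a fraction $w/(4\Gamma B)$ of the users, and of the items, is discarded. So (8) applies. Bounding mean margins by hinge losses, we also get
$$g(G_0)\ge1-o(1)-16H(\hat X)/w^2\ge1/2.\tag{10}$$

It remains to bound $D$, which could be large if the few errors had very large size. Let $X^\circ$ be $\hat X$ with the discarded rows and columns set to zero. Then $\|X^\circ\|_{\max}\le A'$. Define
$$f(i,a,b)=z_{X^\circ}(i,a,b)+2A'\big(\mathbf 1_{a\text{ discarded}}+\mathbf 1_{b\text{ discarded}}\big).$$
This function equals $z_{\hat X}$ on kept triples and is nonnegative on the others. Thus $D=\mathbb Ef_-$ and $\Pr(f<0)\le\kappa$.

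Column indicator matrices have max-norm at most one. The class of all such $f$, over all choices of $X^\circ$ and of discarded items, therefore has worst-case Rademacher complexity $O(A'/\sqrt k)=\tilde O(B)$.

Put $T=B^{7/2}$. Let $\phi(f)=f_-^2/(2T)$ when $f_-\le T$, and $\phi(f)=f_--T/2$ otherwise. Its derivative is $1/T$-Lipschitz, it is at most $2A'$ on the class, and
$$\phi(f)\le f_-\le\phi(f)+\tfrac T2\mathbf 1_{f<0}.$$
By (7) and (9),
$$D\le\kappa T/2+O(B^{-2})+\tilde O\big(B^2/T+A'/|\mathcal S|\big)=\tilde O(B^{-3/2}).$$
Now (8) gives $g(G_0)\le\tilde O(B^{-1/2})$, contradicting (10). This completes the proof of Theorem 5. ∎

## 7. CONCLUSION

We determined, for every fixed rank $r\ge2$, the norm needed to fit low-rank permutations with small hinge loss. That result concerns representation, so it applies however the comparisons are chosen. We also showed that, for large fixed $r$ and uniform sampling, the max-norm estimator with the best preset $\lambda$ has worst-case error $k^{-\Theta(1/r)}$, and that the same lower bound holds for the trace-norm. A recovery guarantee for these estimators that is polynomial in $r$ and $1/\epsilon$ therefore needs an assumption beyond rank.

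Three questions remain: i) the exact exponent in Theorem 5, which lies between $1/(2r)$ and $8/r$ for the max-norm; ii) whether a single profile defeats every $\lambda$, since ours depends on $\lambda$ and so does not cover data-driven tuning; iii) whether the lower bound on ranking error persists under the margin sampling strategy of [19].
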